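# A Short Proof of a Corrected Secrecy Inner Bound for the Cognitive Interference Channel with Partial Channel States

Claude

*Autonomous unpublished manuscript*

## Abstract

Bafghi, Seyfe, Mirmohseni and Aref stated an achievable equivocation-rate region for the finite-alphabet cognitive interference channel with partial channel states. We show that their main theorem is false as printed, and that three changes repair it, none of which can be omitted. We then give a short, self-contained proof of a region containing the repaired one. As in their coding scheme, secrecy is measured by normalized equivocation and the cognitive encoder may randomize. The proof uses only Markov's inequality, the Cauchy–Schwarz inequality and the weak law of large numbers. It also yields a corrected form of their superposition bound.

## 1. Introduction

In a cognitive interference channel, two transmitter-receiver pairs share a medium, and the cognitive transmitter knows the message of the primary one. Marić, Goldsmith, Kramer and Shamai [2] obtained an inner bound for this channel by combining rate splitting, superposition and binning.

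Secrecy over noisy channels goes back to Wyner [3] and to Csiszár and Körner [4]. For cognitive channels it was studied by Liang et al. [5], and by Farsani and Ebrahimpour [6], who used one binning stage for both precoding and secrecy.

Coding with a state known non-causally at the encoder is due to Gel'fand and Pinsker [7]. Goldfeld, Cuff and Permuter [8] gave a two-layer secrecy scheme for that model. Their rate contains a penalty when the legitimate receiver cannot decode the inner layer on its own. Bunin et al. [9] showed that a secret-key bound which omits this penalty is false.

Bafghi, Seyfe, Mirmohseni and Aref [1] combined the three settings. Their main result, [1, Theorem 1], is an inner bound obtained by binning. Its proof splits both messages and uses four code-books, eleven error events and an equivocation calculation that relies on several other papers. All our statements about [1] refer to its arXiv version.

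**That theorem cannot be proved as printed, because it is false.** One rate bound lacks a state penalty, the equivocation bound lacks the penalty of [8], and the equivocation is not limited by the message rate. We give a counterexample for each omission. We then prove the repaired theorem for all finite alphabets and all input distributions compatible with what the encoders know. Two of the printed constraints turn out to be unnecessary, as does a negative term in the printed equivocation bound.

Our code keeps a random set of auxiliary sequences and labels them with messages. We analyze it in a *planted* experiment, where the transmitted sequences are drawn first and then inserted into the code. Every estimate there is a first moment. One Cauchy–Schwarz inequality is then used twice: it proves secrecy, and it carries all conclusions back to the actual code. No rate splitting, covering or packing lemma, or Fourier–Motzkin elimination is needed.

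The closest methods are two of Yassaee, Aref and Gohari. Drawing the sequences first is the idea of their random-binning framework [10], and our first moments resemble their one-shot reliability calculations [11]. A proof through [10] would invoke its output-statistics and Slepian–Wolf theorems, transfer the equivocation between nearby distributions, and then remove shared bin indices. The proofs in [8, 9], which have no primary user but give stronger secrecy, rest on strong soft-covering lemmas. We need none of these steps.

The individual ingredients are known. Encoders that sample inside a bin appear in [10, 12]. Planting and second moments are standard in probabilistic combinatorics [13], and our secrecy estimate is a relative of privacy amplification [14]. Secrecy is measured through the eavesdropper's lists in [15, 16].

Section 2 gives the model and the one lemma we use. Section 3 contains the main theorem and the counterexamples, Section 4 treats superposition, and Section 5 concludes. The whole proof of the main theorem is Lemma 1 together with Appendix A.

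## 2. Channel Model and Preliminaries

### 2.1. The Notation

All alphabets are finite, logarithms are binary, and $r^+=\max\{r,0\}$. For a set $\mathcal B$ of pairs $(u,v)$, we write $p(\mathcal B\mid\cdot)$ for the conditional probability that $(U,V)\in\mathcal B$ under $p$.

### 2.2. Channel Model

The channel $p(y_1,y_2|x_1,x_2,s_1,s_2)$ is memoryless. The states are i.i.d. with a joint law $p(s_1,s_2)$. The messages $W_1,W_2$ are uniform on sets of sizes $M_1,M_2$, and are independent of each other and of the states.

Encoder 1 maps $W_1$ to $X_1^n$. Encoder 2 produces $X_2^n$ from $(W_1,W_2,S_1^n)$. It may use private randomness, as the encoder in [1, Appendix A] does; see also Remark 1. Decoder 1 estimates $W_1$ from $Y_1^n$, and decoder 2 estimates $W_2$ from $(Y_2^n,S_2^n)$. We abbreviate

$$X=X_1,\qquad S=S_1,\qquad Y=(Y_2,S_2),\qquad Z=Y_1 .$$

### 2.3. Definitions

**Definition 1.** A non-negative triple $(R_1,R_2,R_e)$ is *achievable* if some sequence of codes has vanishing average error probability and satisfies

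$$\liminf_{n\to\infty}\tfrac1n\log M_i\ge R_i\quad(i=1,2),\qquad \liminf_{n\to\infty}\tfrac1n H(W_2|Y_1^n)\ge R_e .$$

By a diagonal argument these triples form a closed set. Thus the definition includes the closure taken in [1, Definition 3].

**Definition 2.** A distribution is *admissible* if it factors as

$$p(q)\,p(s_1,s_2)\,p(x_1|q)\,p(u,v,x_2|q,x_1,s_1)\,p(y_1,y_2|x_1,x_2,s_1,s_2).$$

This says that neither encoder uses a state it does not observe. The factorization [1, (17)] omits this requirement, but it has to be read in. Otherwise $X_1=Y_1=S_2$ would give a positive rate over a channel that ignores its inputs.

### 2.4. A Change of Measure

**Lemma 1.** *Let $P^*$ and $P$ be distributions on a finite set, with $P>0$ on the support of $P^*$. Put $L=P^*/P$ on that support. Then every event $F$ satisfies*

$$P^*(F)^2\le P(F)\;\mathbb E^*[L\,1_F].$$

*Proof.* On the support of $P^*$ we have $P^*=\sqrt{P}\cdot\sqrt{P^*L}$. Sum over the part of $F$ in this support and apply the Cauchy–Schwarz inequality. ∎

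## 3. Using the Binning Scheme

### 3.1. An Inner Bound

For an admissible distribution, define

$$\begin{aligned}
A&=I(V;Y|U,Q)-I(V;X,S|U,Q),\\
B&=I(U,V;Y|Q)-I(U,V;X,S|Q),\\
C&=I(X,U;Z|Q)-I(U;S|X,Q),\\
D&=I(V;Y|U,Q)-I(V;X,Z|U,Q),\\
\Delta&=(A-B)^+=\big(I(U;X,S|Q)-I(U;Y|Q)\big)^+ .
\end{aligned}$$

**Theorem 1 (Achievable equivocation-rate region).** *For every admissible distribution, a non-negative triple is achievable if*

$$\begin{gathered}
R_1\le\min\{I(X;U,Z|Q),\,C\},\qquad R_2\le B,\qquad R_1+R_2\le A+C,\\
R_e\le\min\{R_2,\,(D-\Delta)^+\}.
\end{gathered}\tag{1}$$

*Proof.* See Appendix A. ∎

For comparison, [1, Theorem 1] uses two further auxiliaries $X_{1a},X_{1b}$ and non-negative split rates with $R_i=R_{ia}+R_{ib}$. It asserts achievability when the following bounds hold and their right-hand sides are non-negative:

$$\begin{aligned}
R_1&\le I(X;U,Z|Q),&&\text{(2a)}\\
R_{1b}&\le I(X_{1b};U,Z|X_{1a},Q),&&\text{(2b)}\\
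R_{2a}&\le A,&&\text{(2c)}\\
R_2&\le B,&&\text{(2d)}\\
R_1+R_{2b}&\le I(X,U;Z|Q),&&\text{(2e)}\\
R_{1b}+R_{2b}&\le I(X_{1b},U;Y_2|X_{1a},Q),&&\text{(2f)}\\
R_e&\le I(V;Y,U|Q)-I(V,S;X,Z,U|Q).&&\text{(2g)}
\end{aligned}$$

**Corollary 1.** *For admissible distributions, this assertion holds after three changes:*

- *(i) subtract $I(U;S|X,Q)$ from the right side of (2e);*
- *(ii) subtract $\Delta$ from the right side of (2g), and take the positive part;*
- *(iii) require $R_e\le R_2$.*

*The bounds (2b) and (2f) may then be deleted. Change (ii) is not needed when $\Delta\le I(S;U,X,Z|V,Q)$.*

*Proof.* The changed (2e) gives $R_1\le C$, and adding it to (2c) gives $R_1+R_2\le A+C$. By the chain rule, the right side of (2g) equals $D-I(S;U,X,Z|V,Q)$. Hence (1) holds. ∎

**Remark 1.** If $X_2$ is a function of $(Q,U,V,X_1,S_1)$, as in the construction of [1], then Theorem 1 also holds with deterministic encoders. Appendix B proves this.

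**Remark 2.** Without a primary user, take $X$ constant and $M_1=1$. Conditions 3 and 4 of Appendix A are then unnecessary, and the proof gives $R_2=R_e=\min\{B,D-\Delta\}$ whenever this is non-negative. This is the rate of [8, Theorem 1], although [8] proves it under the stronger requirement of semantic security.

### 3.2. The Counterexamples

**Proposition 1.** *Corollary 1 becomes false if any one of the three changes is omitted.*

*Proof.* The following examples treat (i), (ii) and (iii) in turn. Variables that are not mentioned are constant, and $R_{1b}=R_{2b}=0$. In each example the distribution is admissible, all right-hand sides in (2) are non-negative, and the stated triple respects the other two changes.

**Example 1.** Let $S_1$ be a fair bit, let the inputs be binary, and set

$$Y_1=X_1\oplus S_1,\qquad Y_2=(S_1,X_2).$$

Choose the inputs uniform, independent of each other and of $S_1$, and take $X_{1a}=X_1$, $U=S_1$, $V=X_2$. The right sides of (2a)–(2g) are $1,0,1,1,1,1,0$, and $\Delta=0$. So (2) allows the triple $(1,0,0)$. But $Y_1^n$ is independent of $W_1$ under every code.

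**Example 2.** Let $S_1$ be a fair bit and $X_2\in\{0,1\}^4$. If $S_1=0$, then $Y_2=X_2$. If $S_1=1$, then $Y_2$ is fresh uniform noise on $\{0,1\}^4$. The output $Y_1$ consists of $S_1$ and a copy of $Y_2$ that is erased independently with probability $1/2$.

Choose $X_2$ uniform and independent of $S_1$, and take $U=S_1$, $V=(S_1,X_2)$. The right sides of (2) are $0,0,2,1,1,0,1$, while $C=0$ and $\Delta=1$. So without change (ii), the triple $(0,1,1)$ is allowed. Appendix C shows that no triple with $R_e=1$ is achievable on this channel.

**Example 3.** Let $S_1=S_2=V$ be a fair bit, and let $Y_1,Y_2$ be constant. The right sides of (2) are $0,0,0,0,0,0,1$, and $\Delta=0$. So (2) allows $(0,0,1)$. But reliability forces $M_2=1$, so the equivocation is zero. ∎

**Remark 3.** Change (i) is implicit in the error analysis of [1]. It follows by combining the covering condition [1, (71)] with the event $E_4'$ in Table I there.

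## 4. Using the Superposition Coding

Drawing a separate cognitive code for each primary message gives a second region. Keep $C$ as above, and define

$$\begin{aligned}
A'&=I(V;Y|U,X,Q)-I(V;S|U,X,Q),\\
B'&=I(U,V;Y|X,Q)-I(U,V;S|X,Q)-\big(R_1-I(X;Y|Q)\big)^+,\\
D'&=I(V;Y|U,X,Q)-I(V;Z|U,X,Q),\\
\Delta'&=(A'-B')^+ .
\end{aligned}$$

**Theorem 2 (Achievable equivocation-rate region).** *For every admissible distribution, a non-negative triple is achievable if*

$$R_1\le C,\qquad R_2\le B',\qquad R_1+R_2\le A'+C,\qquad R_e\le\min\{R_2,(D'-\Delta')^+\}.$$

*Proof.* See Appendix D. ∎

**Remark 4.** Let $U$ stand for the pair $(T,U)$ of [1, Theorem 7]. The rate constraints of that theorem imply the first three bounds above, and its equivocation bound is at most $D'$. It therefore holds once $\Delta'$ is subtracted from its equivocation bound and $R_e\le R_2$ is imposed. As printed it fails: in Example 2, with $T$ constant, it also allows $(0,1,1)$.

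## 5. Conclusions

The two finite-alphabet inner bounds [1, Theorems 1 and 7] need correction. Their corrected forms follow from first moments in a planted code and two uses of the Cauchy–Schwarz inequality. We do not claim that these regions are the capacity region, and we have not examined the outer bounds or the Gaussian results of [1].

## Appendix A. Proof of Theorem 1

Fix time-sharing sequences $q^n$ whose empirical distributions tend to $p(q)$. From now on $p$ denotes the product law $\prod_i p(\cdot|q_i)$. The letters $X,S,U,V,X_2,Y,Z$ denote $n$-sequences, except inside the single-letter information quantities of Step IV. By admissibility, $S_2$ can be treated as part of the output of a channel $p(y,z|x,x_2,s)$.

Fix positive integers $M_1,M_2,N$ and numbers $\alpha,\gamma\in(0,1]$ with $M_2\gamma\le1$. Their values are chosen in Step IV.

**Code-book generation.** Make the following choices independently.

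1. Draw codewords $x(1),\dots,x(M_1)$ from $p(x)$.
2. Put each sequence $u$ into a set $\mathcal K$ with probability $\alpha$.
3. Give each pair $(u,v)$ a label in $\{0,1,\dots,M_2\}$, where each non-zero label has probability $\gamma$.

Call the result $\mathsf c$. The bin $\mathcal B_w$ consists of the pairs $(u,v)$ that have $u\in\mathcal K$ and label $w$.

**Encoding.** Encoder 1 sends $X=x(W_1)$. Encoder 2 draws $(U,V)$ from $p(u,v|X,S)$ conditioned on $\mathcal B_{W_2}$, and sends $X_2\sim p(x_2|U,V,X,S)$. Here and in Step II, the conditioning is skipped if the bin has probability zero.

**Decoding.** Decoders 1 and 2 each output a message $w$ of largest score, the scores being respectively

$$\sum_{u\in\mathcal K}p(u,Z|x(w))\qquad\text{and}\qquad p(\mathcal B_w|Y).$$

Let $P$ be the resulting joint law of $\mathsf c$ and $\xi=(W_1,W_2,X,S,U,V,X_2,Y,Z)$.

**The planted experiment.** Define a second law $P^*$ as follows. Draw the messages and codewords as before, set $X=x(W_1)$, and draw $(S,U,V,X_2,Y,Z)$ from $p(\cdot|X)$. Then draw $\mathcal K$ and the labels as before, except that $U$ is put into $\mathcal K$ and $(U,V)$ receives the label $W_2$.

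Under $P^*$ the sequences in $\xi$ have exactly the law $p$. Given $\xi$, the other codewords, memberships and labels are independent and have their original laws.

Define eight ratios, all functions of $\xi$:

$$\begin{aligned}
\rho_1&=\frac{p(U|X,S)}{\alpha},&\rho_2&=\frac{p(U,V|X,S)}{\alpha\gamma},\\[2pt]
\rho_3&=\frac{(M_1-1)\,p(U,Z)}{p(U,Z|X)},\qquad&\rho_4&=\frac{(M_1-1)\,\alpha\,p(Z)}{p(U,Z|X)},\\[2pt]
\rho_5&=\frac{(M_2-1)\,\gamma}{p(V|U,Y)},&\rho_6&=\frac{(M_2-1)\,\alpha\gamma}{p(U,V|Y)},\\[2pt]
\rho_7&=\frac{N-1}{M_2},&\rho_8&=\rho_7\,\frac{p(V|U,X,Z)}{\gamma}.
\end{aligned}$$

Put $\epsilon=1/n$. Let $\mathcal T$ be the set of outcomes in the support of $P^*$ for which all eight ratios are at most $\epsilon$.

### A.1. Step I: Reliability

Work under $P^*$, conditionally on $\xi$.

At decoder 1, the true message scores at least $p(U,Z|X)$. Each wrong message has mean score at most $p(U,Z)+\alpha p(Z)$. The two terms come from $u=U$ and $u\ne U$.

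At decoder 2, the true message scores at least $p(U,V|Y)$. Splitting the sum in the same way, each wrong message has mean score at most $\gamma p(U|Y)+\alpha\gamma$.

By Markov's inequality and the union bound, the conditional probability of an error is at most $\rho_3+\rho_4+\rho_5+\rho_6$. Hence

$$P^*(\mathcal T\cap\{\text{some decoder errs}\})\le4\epsilon.\tag{3}$$

### A.2. Step II: Security

Consider the messages that receiver 1 finds likely in the actual system:

$$\Lambda=\{w:\ P(W_2=w\mid\mathsf c,Z)>1/N\}.$$

Take $\Lambda$ empty if $(\mathsf c,Z)$ has $P$-probability zero. This list is a function of $(\mathsf c,Z)$ and has at most $N-1$ elements.

We compare $P^*$ with a law $P'$ under which $W_2$ is independent of $(\mathsf c,Z)$. Draw the messages, codewords and labels with their original independent laws, and set $X=x(W_1)$. Draw $(U,Z)\sim p(u,z|X)$, and draw $\mathcal K$ with $U$ put into it. Only then draw $V$ from $p(v|U,X,Z)$, conditioned on $(U,v)\in\mathcal B_{W_2}$. Finally draw $(S,X_2,Y)$ from $p(\cdot|U,V,X,Z)$.

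The pair $(\mathsf c,Z)$ was generated without using $W_2$, so $P'(W_2\in\Lambda)\le\rho_7$. The laws $P^*$ and $P'$ differ only in that $P^*$ forces one label, while $P'$ conditions $V$. On the support of $P^*$, therefore,

$$L':=\frac{P^*}{P'}=\frac{p(\mathcal B_{W_2}|U,X,Z)}{\gamma},\qquad \mathbb E^*[L'\mid\xi]\le1+\frac{p(V|U,X,Z)}{\gamma}.$$

The two terms come from $v\ne V$ and $v=V$. Lemma 1 gives

$$P^*(\mathcal T\cap\{W_2\in\Lambda\})^2\le\rho_7\,\mathbb E^*[L'1_{\mathcal T}]\le\mathbb E^*[(\rho_7+\rho_8)1_{\mathcal T}]\le2\epsilon.\tag{4}$$

### A.3. Step III: Return to the Actual Code

Let $G$ be the event that $\mathcal T$ occurs, both decoders are correct, and $W_2\notin\Lambda$. By (3) and (4),

$$P^*(G)\ge P^*(\mathcal T)-4\epsilon-\sqrt{2\epsilon}.$$

The laws $P^*$ and $P$ differ only in that $P^*$ forces one membership and one label, while $P$ conditions $(U,V)$. On the support of $P^*$, therefore,

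$$L:=\frac{P^*}{P}=\frac{p(\mathcal B_{W_2}|X,S)}{\alpha\gamma},\qquad \mathbb E^*[L\mid\xi]\le1+\rho_1+\rho_2.\tag{5}$$

The three terms come from the pairs with $u\ne U$, the pairs $(U,v)$ with $v\neq V$, and $(U,V)$ itself. Lemma 1 gives

$$P(G)\ge\frac{P^*(G)^2}{1+2\epsilon}.$$

Fix a code $c$ with $P(G\mid\mathsf c=c)\ge P(G)$. On $G$, the true message has posterior probability at most $1/N$ at receiver 1. So this one code satisfies both

$$P_e\le1-P(G)\qquad\text{and}\qquad H(W_2|Y_1^n)\ge P(G)\log N,\tag{6}$$

where $P_e$ is the probability that some decoder errs. It remains to arrange that $P^*(\mathcal T)\to1$, for then $P(G)\to1$.

### A.4. Step IV: Choice of the Parameters

In this step, entropies and mutual informations are single-letter and conditioned on $Q$. With $h=H(U|X,S)$ and $k=H(V|U,X,S)$, the definitions read

$$\begin{aligned}
A&=k-H(V|U,Y),&B&=h+k-H(U,V|Y),\\
C&=h+H(Z)-H(U,Z|X),\qquad&D&=H(V|U,X,Z)-H(V|U,Y).
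\end{aligned}$$

Given a triple satisfying (1), put

$$t=(R_2-A)^+,\qquad a=h-t,\qquad b=k-A+\Delta .$$

Then $b\ge0$, and $t\le(B-A)^+\le h$, so $a\geq0$. Appending an independent fair bit to $U$ raises $h$ by one and changes none of the mutual informations in (1). We may thus assume $a\ge1$.

For $0<\delta<1$, choose

$$\alpha=2^{-n(a-\delta)},\quad \gamma=2^{-n(b+R_2)},\quad M_i=\lceil2^{n(R_i-2\delta)}\rceil,\quad N=\lceil2^{n(R_e-3\delta)}\rceil .$$

Then $\alpha\le1$, and $M_2\gamma\le1$ for large $n$.

By the weak law of large numbers, $-\frac1n\log$ of each probability in the eight ratios converges in $P^*$-probability to the corresponding entropy. Since $\lceil r\rceil-1\le r\le\lceil r\rceil$, we get $\rho_j\le2^{-n\delta/2}$ with probability tending to one, provided condition $j$ below holds.

| $j$ | Condition | Why it holds |
|---|---|---|
| 1 | $a\le h$ | $t\ge0$ |
| 2 | $a+b+R_2\le h+k$ | $R_2-t=\min\{R_2,A\}\le\min\{B,A\}=A-\Delta$ |
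| 3 | $R_1\le I(X;U,Z)$ | assumed in (1) |
| 4 | $R_1\le a+H(Z)-H(U,Z\mid X)$ | the right side is $C-t=\min\{C,\,A+C-R_2\}$ |
| 5 | $b\ge H(V\mid U,Y)$ | $\Delta\ge0$ |
| 6 | $a+b\ge H(U,V\mid Y)$ | $t\le(B-A)^+=B-A+\Delta$ |
| 7 | $R_e\le R_2$ | assumed in (1) |
| 8 | $R_e\le H(V\mid U,X,Z)-b$, or $N=1$ | the right side is $D-\Delta$, and $R_e=0$ gives $N=1$ |

Hence $P^*(\mathcal T)\to1$. By (6), the codes have vanishing error probability, rates at least $R_i-2\delta$, and equivocation rate at least $R_e-3\delta-o(1)$. Letting $\delta\to0$ proves Theorem 1. ∎

## Appendix B. Proof of Remark 1

Definition 1 bounds $M_2$ only from below, so we may raise $R_2$ to $\min\{B,A+C-R_1\}$. Then $R_2\ge\min\{A,B\}$, and condition 2 is an equality. Consequently $\rho_2\ge2^{-2n\delta}$ with $P^*$-probability tending to one. By (5) and Markov's inequality, the same is true of $L\le n$. Include both events in $G$; Step III is unaffected.

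On $G$, encoder 2 has selected a pair of conditional probability $\rho_2/L\ge2^{-2n\delta}/n$. For each value of $O=(W_1,W_2,S_1^n)$ there are at most $n2^{2n\delta}$ such pairs. For the code fixed in Step III, it follows that $H(U^n,V^n|O)\le2n\delta+o(n)$.

Let $\Omega$ be the encoder's random seed. It is independent of $O$, and by the assumption on $X_2$ it affects the channel only through $(U^n,V^n)$. Hence

$$I(W_2;\Omega|Y_1^n)\le I(O,Y_1^n;\Omega)=I(Y_1^n;\Omega|O)\le H(U^n,V^n|O).$$

Thus $H(W_2|Y_1^n,\Omega)\ge n(R_e-5\delta)-o(n)$. The seeds with error probability above $\sqrt{P_e}$ have total probability at most $\sqrt{P_e}$, so they contribute $o(n)$ to this entropy. Among the other seeds, fix one of largest equivocation, and let $\delta\to0$. ∎

## Appendix C. The Converse for Example 2

Write $W=W_2$. Suppose that some sequence of codes has vanishing error probability and $H(W|Z^n)\ge n-o(n)$. Since $H(Y^n)\le4n$, Fano's inequality gives $\log M_2=O(n)$ and $H(W|Y^n)=o(n)$.

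*First, receiver 2 learns almost nothing about the state.* Let $J$ be the set of erased positions, so that $Z^n$ is equivalent to $(S^n,J,Y_{J^c})$. On average $n/4$ positions are both erased and noisy, and each holds four fresh bits. Hence $H(Y_J|Z^n,W)\ge n$, and

$$n-o(n)\le I(W;Y^n|Z^n)\le H(Y_J|Z^n)-n .$$

The set $J$ is independent of $(S^n,Y^n)$ and has the same law as $J^c$. Therefore

$$H(Y_{J^c}|S^n,J)=H(Y_J|S^n,J)\ge H(Y_J|Z^n),$$

and so

$$H(Y^n|S^n)=H(Y_{J^c}|S^n,J)+H(Y_J|Z^n)\ge2H(Y_J|Z^n)\ge4n-o(n).$$

It follows that $I(S^n;Y^n)=o(n)$, and then $I(S^n;W,Y^n)=o(n)$.

*Second, this prevents decoding.* Here the subscript $i$ denotes time. Put $T_i=(W,Y^{i-1})$ and $\eta_i=I(S_i;T_i,Y_i)$. The state letters are independent, so

$$\sum_i\eta_i\le I(S^n;W,Y^n)=o(n).$$

Let $\mu$ be the law of $(T_i,Y_i)$, and let $\mu_1$ be its law given $S_i=1$. The relative entropy of $\mu_1$ with respect to $\mu$ is at most $2\eta_i$. By Pinsker's inequality, their total variation distance is at most $\sqrt{\eta_i}$.

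Under $\mu_1$, the symbol $Y_i$ is uniform and independent of $T_i$. By the triangle inequality, $\mu$ is within $2\sqrt{\eta_i}$ of the product $\nu$ of its $T_i$-marginal and the uniform law. The ratio $r=\mu/\nu$ lies in $[0,16]$, where $r\log r\le5(r-1)^+$. Thus

$$4-H(Y_i|T_i)=\mathbb E_\nu[r\log r]\le10\sqrt{\eta_i}.$$

Summing over $i$ gives

$$I(W;Y^n)\le4n-H(Y^n|W)\le10\Big(n\sum_i\eta_i\Big)^{1/2}=o(n).$$

Hence $H(W)=o(n)$, which contradicts $H(W|Z^n)\ge n-o(n)$. ∎

## Appendix D. Proof of Theorem 2

Modify Appendix A by drawing an independent set $\mathcal K_m$ and independent labels for each primary message $m$. Call the bins $\mathcal B_{m,w}$. Encoding and planting use the copy $m=W_1$. Steps II and III are unchanged.

Decoder 1 gives $m$ the score $\sum_{u\in\mathcal K_m}p(u,Z|x(m))$. A wrong message now has mean score $\alpha p(Z)$, so $\rho_3$ and condition 3 disappear.

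Decoder 2 gives $w$ the score

$$\sum_m\ \sum_{(u,v)\in\mathcal B_{m,w}}p(u,v,Y|x(m)).$$

The true message scores at least $p(U,V,Y|X)$. A wrong message has mean score at most

$$\gamma\,p(U,Y|X)+\alpha\gamma\,p(Y|X)+(M_1-1)\,\alpha\gamma\,p(Y).$$

So Step I holds with

$$\rho_5=\frac{(M_2-1)\gamma}{p(V|U,X,Y)},\qquad \rho_6=\frac{(M_2-1)\alpha\gamma}{p(U,V|X,Y)}\Big(1+\frac{(M_1-1)\,p(Y)}{p(Y|X)}\Big).$$

In the notation of Step IV, conditions 5 and 6 become

$$b\ge H(V|U,X,Y)=k-A',$$

$$a+b\ge H(U,V|X,Y)+\big(R_1-I(X;Y)\big)^+=h+k-B'.$$

Also $B'-A'\le h$ and $D'=H(V|U,X,Z)-(k-A')$. The parameter choice and the verifications of Step IV therefore apply with $(A',B',D',\Delta')$ in place of $(A,B,D,\Delta)$. ∎
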